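# Deterministic Mergeable k-Median Coresets for Distributed Data Streams on the Line and in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $(1+\varepsilon)$-approximate k-median clustering of data that arrive at the sites of a routing tree and are summarized on their way to the root. For $N$ scalar values and an unknown tree, Zhang, Liu and Wang bounded the transmission per node by $O(\frac{k}{\varepsilon}\log^{3.5}N)$ weighted points. We reduce this to $O(k/\varepsilon)$ with a deterministic algorithm that knows neither the tree nor $N$. Given an upper bound $N$ on the number of values, we obtain
$$O\Big(\min\Big\{N,\ \frac{k}{\varepsilon},\ k\sqrt{\frac{\log(2+N\sqrt\varepsilon/k)}{\varepsilon}}\Big\}\Big).$$
For $k\ge5$, $\varepsilon\le1/100$ and $N\ge10k$, this is the optimal worst-case coreset size on the line up to a constant factor, even if all data are at one site. In each fixed dimension $d$ we obtain $O(k/\varepsilon^{d+1})$ points, again deterministically and independently of the tree and of $N$. Our coresets have exact real weights, may use points outside the input, and may carry one additive constant.

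## I. INTRODUCTION

Sensor networks and monitoring systems collect data at many sites and need the answer at one. The sites form a routing tree, and in each update epoch every site sends one message to its parent. From these messages the root must produce an approximate k-median clustering of all the data. The main cost is the size of the largest message.

Zhang, Liu and Wang [1] solved this problem by aggregating coresets inside the network. Their topology-oblivious algorithm sends $O(\frac k\varepsilon\log^{3.5}N)$ points per node. If the height $h$ of the tree is known, they send $O(\frac{kh}\varepsilon\log N)$. These are bounds for scalar data, since they use the case $d=1$ of the coreset size $O(k\varepsilon^{-d}\log N)$ from [2]. Substituting the optimal $O(k/\varepsilon)$ coreset for the line [3], [4] still leaves $O(\frac k\varepsilon\log^2N)$ for known $N$, or $O(kh/\varepsilon)$ for known $h$.

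Three issues stand in the way of removing the overhead. 1) *Error accumulation.* If each compression is analyzed separately, the allowed error must be divided among all levels of merging. 2) *No feedback.* A site must compress before it learns anything about the final clustering. 3) *Many scales.* The cost may be spread over arbitrarily many distance scales, and a summary of bounded size cannot keep a point for each.

We handle them by compressing many disjoint regions at once, at equal rates, and bounding the total compression over the entire history of merges. Throughout, $L=\log_2(2+N\sqrt\varepsilon/k)$. Our contributions are the following.

- **A bound below $k/\varepsilon$.** For at most $N$ scalar values, with $N$ known and $L\le1/\varepsilon$, each node sends $O(k\sqrt{L/\varepsilon})$ points (Theorem 4.1).
- **No dependence on the data volume.** With no knowledge of $N$, each node sends $O(k/\varepsilon)$ points on the line (Theorem 4.2) and $O(k/\varepsilon^{d+1})$ points in fixed dimension $d$ (Theorem 4.3), plus one additive constant.
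- **Matching lower bounds on the line.** For $k\ge5$, $\varepsilon\le1/100$ and $N\ge10k$, coresets need $\Omega(\min\{N,k/\varepsilon,k\sqrt{L/\varepsilon}\})$ points (Theorem 5.1). If also $\varepsilon\le10^{-3}$ and $N\ge(k/\varepsilon)^4$, that many bits are needed by every protocol whose messages travel toward the root, even a randomized one that outputs only the centers (Theorem 5.2).

All our algorithms are deterministic and topology-oblivious. On the line, in the stated range, neither knowledge of the tree nor randomization can reduce the worst-case number of coreset points by more than a constant factor.

Section II discusses earlier work and Section III sets up the summary structure. Section IV gives the algorithms, Section V proves the lower bounds, and Section VI concludes.

## II. RELATED WORK

### A. Distributed Clustering

Balcan, Ehrlich and Liang [5] avoid error accumulation by first sharing local clustering costs among the sites and then sampling. Cohen-Addad, Wang, Woodruff and Zhou [6] give protocols with small total bit complexity in the coordinator and blackboard models and on general networks. These protocols work in any dimension. They are randomized and send information back to the sites, which the model of [1] does not do.

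### B. Approximate In-network Aggregation

Agarwal *et al.* [7] formalized mergeable summaries and proved that the Misra–Gries counters [8] can be merged without loss. Their argument decreases many counters equally and charges the decrease to a quantity that is additive over the inputs. We borrow this accounting. Moving weight up a dyadic tree goes back to the q-digest [9]. Andoni *et al.* [10] use a tree of intervals to estimate one-dimensional hinge losses in a stream, with additive error $\varepsilon$ and space about $\varepsilon^{-1/2}$.

### C. Clustering a Single Stream

Cohen-Addad, Woodruff and Zhou [11] reduced the space overhead of streaming coresets to $\mathrm{poly}(\log\log N)$ on polynomial grids. Later work [12], [13] makes the number of machine words independent of $N$ through compact encodings. These algorithms are randomized and sample each point against the whole preceding stream, which a site in a tree does not see.

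### D. Coresets in Low Dimension

Har-Peled and Kushal [3] gave offline coresets of size $O(k/\varepsilon)$ on the line. We use their observation that mean-preserving changes inside disjoint intervals cause error in only $O(k)$ of the intervals. Huang, Huang, Huang and Wu [4] proved an $\Omega(k/\varepsilon)$ lower bound for $k\ge2$ and unrestricted $N$, and an $\tilde O(\varepsilon^{-1/2})$ upper bound for $k=1$. Our hard instance refines their geometrically growing buckets. Coresets with an additive constant come from Feldman, Schmidt and Sohler [14].

For $d\ge2$, offline sampling [15] depends on $\varepsilon$ more mildly than Theorem 4.3 does. The gain in that theorem is deterministic merging at a size independent of $N$ and of the tree. We know of no earlier k-median coreset with this property, even on the line.

## III. PRELIMINARIES AND BACKGROUND

### A. Problem Definition

For a finite set $S\subset\mathbb R^d$ with positive weights $w$, write $S(g)=\sum_{x\in S}w(x)g(x)$. Weights at the same location are added, and points of weight zero are discarded. Input points have unit weight. The k-median cost is $\mathrm{Cost}(S,C)=S(\mathrm{dist}(\cdot,C))$, with Euclidean distance. We assume $0<\varepsilon\le1/3$. Hidden constants depend only on $d$.

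**Definition 3.1:** $\varepsilon$-CORESET. A weighted set $S$ with an *offset* $B\ge0$ is an $\varepsilon$-coreset of $P$ if, for every nonempty set $C$ of at most $k$ centers,
$$|\mathrm{Cost}(S,C)+B-\mathrm{Cost}(P,C)|\le\varepsilon\,\mathrm{Cost}(P,C).$$

A $(1+\varepsilon)$-approximate solution for $S$ is then a $(1+O(\varepsilon))$-approximate solution for $P$. As in [1], we measure transmission in weighted points. Arithmetic on reals is exact.

### B. Local Summary Structure

We use two systems of *boxes*. Each box $J$ has a side length $|J|$ and one or two *ports*.

- **Dyadic system** ($d=1$). The boxes are the intervals $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$. The ports are the two endpoints.
- **Cubic system** (any $d$). The boxes are the half-open cubes of side $25^j$ centered at the points of $25^j\mathbb Z^d$, with $j\in\mathbb Z$. The port is the center.

A *cell* is a box or a single point, and a point is its own port. A point of a box is *inner* if it is not a port of that box. In both systems any two cells are nested or disjoint; for cubes this holds because 25 is odd. A port of a cell $v\subseteq J$ is a port or an inner point of $J$. Moreover,
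$$\text{if a port of a cell } v \text{ is an inner point of a box } J, \text{ then } v\subsetneq J. \tag{1}$$

The *join* of two cells is the smallest cell containing both. It exists except for dyadic cells on opposite sides of 0.

**Definition 3.2:** SCAFFOLD. A scaffold for $S$ is a finite family $T$ of cells, closed under joins, such that every point of $S$ is a port of a cell of $T$.

Under inclusion, a scaffold is a forest with at most two roots. A node has at most 2 children in the dyadic system and at most $25^d$ in the cubic system. Closing a family of cells under joins at most doubles its size. We write $T(S)$ for the closure of the points of $S$.

A *twig* is a non-leaf whose children are all leaves. Twigs are pairwise disjoint, and every non-leaf contains a twig. We use two operations.

**Pruning.** While some twig contains no inner point that belongs to $S$, delete its children. The result is still a scaffold for $S$.

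**Draining.** In a pruned scaffold, each twig $I$ chooses an inner point $x_I\in S$. Let $t_I(x)$ be the maximum-norm distance from $x\in I$ to the nearest port of $I$, and let $t_I=0$ outside $I$. Weight flows from $x_I$ to the ports of $I$ at rate $1/t_I(x_I)$. In the dyadic system it is divided between the two endpoints so that its mean is preserved.

A *step* runs a fixed collection of flows for the longest duration that keeps all weights nonnegative.

### C. Topology Dependence

Each algorithm is a procedure for merging two summaries. A single point is its own summary. A site merges its new points and its children's messages in any order and sends the result to its parent. The root may also merge the summaries of successive epochs. We prove the guarantees for every binary tree of merges, so the routing tree plays no further role.

For the analysis, fix a summary and let $P$ be the data it represents. For a quantity $X$ defined at each step, put
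$$\textstyle\int X=\sum_{\text{steps}}(\text{duration of the step})\cdot X,\qquad \tau=\int1,$$
where the sum covers all steps of all merges that contributed to the summary. Also fix a set $C$ of at most $k$ centers, and put
$$f(x)=\mathrm{dist}(x,C),\qquad\Phi=P(f),\qquad\delta(J)=\inf_{x\in J}f(x).$$
The algorithms do not depend on $C$.

## IV. ALGORITHM

### A. Volume-aware Algorithm on the Line

Suppose that $|P|\le N$ for a known $N$ and that $L\le1/\varepsilon$. Use the dyadic system and set
$$\sigma=(\varepsilon L)^{-1/2}\ge1,\qquad M=\lceil60k\sigma L\rceil=\lceil 60k\sqrt{L/\varepsilon}\rceil .$$

*1) Summary and Merging:* A summary is a weighted set $S$ together with a scaffold $T$ of at most $M$ cells. Thus $S$ has at most $2M$ points. There is no offset.

**Algorithm 1** MergeAware$((S_1,T_1),(S_2,T_2))$

1. Let $S$ be the weighted union of $S_1$ and $S_2$, and let $T$ be the closure of $T_1\cup T_2$ under joins.
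2. Prune $T$.
3. If $|T|\le M$, return $(S,T)$.
4. Perform one step that drains all twigs, and go to line 2.

A twig has at most four inner points in $S$, and they receive no weight while it is a twig. Each step empties one such point. A merge therefore ends after $O(M)$ steps.

*2) Effect of a Step:* The functions $t_J$ are the Faber–Schauder tent functions. The numbers $S(t_J)$ serve as our Misra–Gries counters.

**Lemma 4.1:** In the dyadic system, draining changes $S(f)$ at a rate of at most $2k$ in absolute value. It decreases $S(t_I)$ at rate 1 for every twig $I$, and it increases $S(t_J)$ for no box $J$.

*Proof:* Up to an additive constant, $f(x)=\sum_{c\in C}|x-c|-\sum_z|x-z|$, where $z$ ranges over the midpoints of consecutive centers. Move a unit of weight from $x\in I=[u,v)$ to the endpoints, preserving its mean. A term $|\cdot-y|$ is unaffected unless $u<y<v$. In that case it increases, by convexity, and the increase is at most the mean displacement
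$$2(x-u)(v-x)/(v-u)\le2t_I(x).$$
Each $y$ is interior to at most one twig, so each term grows at a rate in $[0,2]$. There are at most $k$ terms of each sign.

If $J\supsetneq I$ or $J\cap I=\emptyset$, then $t_J$ is affine on $[u,v]$, so draining $I$ does not change $S(t_J)$. If $J\subseteq I$, then $t_J(u)=t_J(v)=0$, so draining $I$ decreases $S(t_J)$ at rate $t_J(x_I)/t_I(x_I)$. ∎

*3) Overall Analysis:*

**Theorem 4.1:** Let $P$ consist of at most $N$ real values and let $L\le1/\varepsilon$. Under any order of merges, Algorithm 1 produces an $\varepsilon$-coreset of $P$ with offset zero. Every message has size $O(k\sqrt{L/\varepsilon})$.

*Proof:* Every scaffold in the history is contained in $T(P)$. If $\Phi=0$, then $|T(P)|\le2k\le M$ and no step occurs. Assume $\Phi>0$. Call a box $v\in T(P)$ *short* if $\sigma|v|\le\delta(v)+\Phi/N$, and *long* otherwise.

We first count the long boxes. They satisfy $|v|>\Phi/(\sigma N)$ and $\delta(v)<\sigma|v|$. For each length, at most $k(2\sigma+2)\le4k\sigma$ dyadic intervals satisfy the second condition. Put $m=k/\sqrt\varepsilon$, and let $\ell$ be the power of two in $[\Phi/(\sigma m),2\Phi/(\sigma m))$. At most $L+2$ powers of two lie in $(\Phi/(\sigma N),\ell]$. So at most $4k\sigma(L+2)$ long boxes have length at most $\ell$.

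Every box of $T(P)$ has data in both halves. Hence the number of boxes of $T(P)$ longer than $\ell$ is less than the number of dyadic intervals of length $\ell$ that meet $P$. At most $m$ points have $f(p)\ge\Phi/m$. The others lie in intervals of length $\ell$ with $\delta<\sigma\ell$, and there are at most $4k\sigma$ of these. Since $L\ge1$ and $m\le k\sigma L$, the number of long boxes is at most
$$4k\sigma(L+3)+m\le17k\sigma L .$$

During a step we have $|T|>M$, so $T$ has at least $(M-2)/2\ge29k\sigma L$ non-leaves. At least $12k\sigma L$ of them are short, and each contains a twig.

Let $\tau(I)$ be the total duration for which the box $I$ is drained in the history. The quantity $S(t_I)$ is nonnegative and additive under unions, so Lemma 4.1 gives $\tau(I)\le P(t_I)$. Also $\sum_{I\subseteq v}t_I(p)\le|v|$ for $p\in v$. Therefore
$$12k\sigma L\,\tau\le\sum_{v\text{ short}}\sum_{I\subseteq v}\tau(I)\le\sum_{p\in P}\ \sum_{\text{short }v\ni p}|v|\le\sum_{p\in P}\frac{2(f(p)+\Phi/N)}{\sigma}\le\frac{4\Phi}\sigma .$$
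By Lemma 4.1, $|S(f)-\Phi|\le2k\tau\le2\Phi/(3\sigma^2L)<\varepsilon\Phi$. ∎

### B. Volume-oblivious Algorithm on the Line

When $N$ is unbounded, long boxes can fill the scaffold. We add a second flow, called *folding*. It moves weight from a point $x$ to a nearby anchor $a$, and adds $|x-a|$ to the offset for each unit moved.

We describe and analyze folding for both systems of boxes, so that Section IV-C can reuse it. Let $K$ be a sufficiently large constant depending only on $d$. Hidden constants in the proofs do not depend on $K$. The parameters are as follows.

| System | $\eta$ | $\beta$ | $b$ | $M$ |
|---|---|---|---|---|
| dyadic | $1$ | $1$ | $\lceil K/\varepsilon\rceil$ | $32kb$ |
| cubic | $\varepsilon/K$ | $\eta^{-d-1}$ | $\lceil K\beta\rceil$ | $32kb$ |

In both cases $b\ge K\beta\ge K\eta^{-d}$.

*1) Summary and Merging:* A summary is a pair $(S,B)$, with $B=0$ for a single input point. Given a pruned scaffold, call a point of $S$ *loose* if it is not a port of a twig. Let $Y$ be the set of loose points and let $n=|Y|$, ignoring weights. By (1), each $x_I$ is loose. So there are at most $n$ twigs, and $|S|\le3n$.

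When $n>M$, the folding flows are chosen as follows.

- **Anchors.** Put $q=\lceil n/(8k)\rceil$. For $y\in Y$, take the smallest closed ball centered at $y$ that contains at least $q$ points of $Y$, and let $r(y)$ be its radius. Scan the balls by nondecreasing radius and keep each one that is disjoint from those already kept, in the manner of Mettu and Plaxton [16]. The centers of the kept balls form the anchor set $A$. Then $|A|\le8k$ and $\mathrm{dist}(y,A)\le2r(y)$.
- **Protection.** Assign each $y\in Y$ to a nearest anchor $a(y)$, and put $R(y)=|y-a(y)|$. Each anchor protects the $b$ nearest points assigned to it, including itself, or all of them if there are fewer.
- **Groups.** The *scale* of an unprotected point $y$ is $j=\lfloor\log_2R(y)\rfloor$. The unprotected points of scale $j$ that lie in one cube of the standard grid of side $2^j$ form a group. Let $D$ be the number of nonempty groups.
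- **Flows.** Choose one point $x$ in each group. Weight flows from $x$ to $a(x)$ at rate $\beta/R(x)$. The offset therefore grows at rate $\beta D$.

**Algorithm 2** MergeOblivious$((S_1,B_1),(S_2,B_2))$

1. Let $S$ be the weighted union of $S_1$ and $S_2$. Put $B=B_1+B_2$ and $T=T(S)$.
2. Prune $T$.
3. If $n\le M$, return $(S,B)$.
4. Choose the folding flows. Perform one step that runs them and drains all twigs. Go to line 2.

Every step has finite duration. Indeed, a folded point receives no weight, and if there is no folded point then no $x_I$ receives weight. Thus each step empties a loose point. A point can become loose only when a twig of which it is a port loses its children. Since $T$ only shrinks, a merge ends after $O(M)$ steps. It returns at most $3M$ points. The final offset satisfies
$$\textstyle B=\beta\int D. \tag{2}$$

*2) Effect of a Step:* Define
$$\omega(J)=\Big(\sqrt{\eta\,\delta(J)/|J|}-1\Big)_+,\qquad G=\sum_{\text{twigs }I}\omega(I).$$
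The next lemma says that $G$ is large when many points are crowded together far from $C$.

**Lemma 4.2:** At each step there are numbers $\lambda(y)\ge0$, for $y\in Y$, with $\sum_y\lambda(y)=O(G)$ and the following property. Let $\varphi\ge r>0$. If $X\subseteq Y$ has diameter at most $4\sqrt d\,r$ and $f\ge\varphi$ on $X$, then all but $O(\eta^{-d})$ points of $X$ satisfy $\lambda(y)\ge\sqrt{\varphi/r}$.

*Proof:* For boxes $I\subseteq v$ we have $\omega(v)\le\sqrt{|I|/|v|}\,\omega(I)$. Every non-leaf contains a twig, so summing a geometric series for each twig gives $\sum_{\text{non-leaves }v}\omega(v)=O(G)$.

For each $y$ choose a cell $v(y)\in T$ with port $y$. Let $\lambda(y)$ be $\omega$ of the parent of $v(y)$, or zero if $v(y)$ is a root. Each non-leaf is used $O(1)$ times, so $\sum\lambda(y)=O(G)$.

Let $J$ be any box. By (1), every inner point $y\in Y$ of $J$ has $v(y)\subsetneq J$. Since $T$ is closed under joins, all but at most one of its cells inside $J$ have their parent inside $J$. Hence all but $O(1)$ points of $Y\cap J$ have $\lambda(y)\ge\omega(J)$.

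Take the largest side length that is at most $\eta r/(8\sqrt d)$. The set $X$ meets $O(\eta^{-d})$ boxes $J$ of this side. Each has $\delta(J)\ge\varphi-r/8\ge\varphi/2$, and so $\omega(J)\ge2\sqrt{\varphi/r}-1\ge\sqrt{\varphi/r}$. ∎

Call a function $\Psi$ *admissible* if $0\le\Psi\le2\eta f$ and
$$\Psi(a)-\Psi(x)\le O\big(\sqrt{f(a)\,|x-a|}\big)\quad\text{whenever } f(a)>2|x-a| .$$

**Lemma 4.3:** At every step of Algorithm 2:

1. $n=O(G+\eta^{-d}D)$.
2. Folding changes $S(f)+B$ at rate $O(\beta k+\beta G/b)$ in absolute value.
3. For admissible $\Psi$, folding increases $S(\Psi)$ at a rate of at most $O(\eta\beta D+\beta G/b)$.

*Proof:* *Part 1.* For each center in $C$, set aside the $q-1$ points of $Y$ nearest to it. This removes at most $n/8$ points. For any other $y$, the ball of radius $f(y)$ about its nearest center contains $q$ points of $Y$. Hence $r(y)\le2f(y)$ and $R(y)\le4f(y)$.

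At most $8kb\le n/4$ points are protected. So at least $n/2$ unprotected points satisfy $f(y)\ge R(y)/4$. Apply Lemma 4.2 to those lying in one group of scale $j$, with $r=\varphi=2^j/4$. All but $O(\eta^{-d})$ of them have $\lambda\ge1$. Summing over the groups proves Part 1.

*Far folds.* Consider a fold from $x$ to $a=a(x)$, and write $R=R(x)$. Call it *far* if $f(a)>2R$, and *near* otherwise. We claim that
$$F:=\sum_{\text{far folds}}\sqrt{f(a)/R}=O(G/b). \tag{3}$$
Fix an anchor $a$ that receives a far fold, and let $R_0$ be the smallest length of such a fold. The anchor receives $O(1)$ folds of each scale, so it contributes $O(\sqrt{f(a)/R_0})$ to $F$. It protects exactly $b$ points. They lie within distance $R_0$ of $a$, and $f\ge f(a)/2\ge R_0$ on them. By Lemma 4.2 and $b\ge K\eta^{-d}$, at least $b/2$ of them have $\lambda\ge\sqrt{f(a)/(2R_0)}$. Different anchors protect disjoint sets, so (3) follows.

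*Part 2.* A fold changes $S(f)+B$ at rate $\beta e$, where
$$e=(f(a)+R-f(x))/R\in[0,2].$$
Over the far folds, $\sum e\le2F$. It remains to show that $\sum e=O(k)$ over the near folds.

For a near fold, let $c\in C$ be nearest to $x$ and put $s=|a-c|$. Then $f(a)\le s$ and $f(x)\ge R-s$, so $e\le2s/R$. Also $s\le R+f(x)\le2R+f(a)\le4R$. We may assume $s>0$.

Order $A\cup C$ by farthest-first traversal [17]. Let $\rho(z)$ be the distance from $z$ to its predecessors, with $\rho=\infty$ for the first point. The points with $\rho\ge s/3$ form a prefix of the order, and every point of $A\cup C$ is at distance less than $s/3$ from this prefix. Choose such prefix points for $a$ and for $c$. They are distinct, and the later one, $z$, satisfies
$$s/3\le\rho(z)\le5s/3<7R,\qquad|x-z|\le R+4s/3<7R .$$
Charge $e\le6\rho(z)/R$ to $z$. For a fixed $z$, only $O(1)$ groups of scale $j$ can be charged to it, and only if $2^j\ge\rho(z)/14$. Its total charge is thus a geometric series with sum $O(1)$. Since $|A\cup C|\le9k$, Part 2 follows.

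*Part 3.* A near fold increases $S(\Psi)$ at a rate of at most $\beta\Psi(a)/R\le4\eta\beta$. The far folds together contribute $O(\beta F)$. Now use (3). ∎

*3) Overall Analysis:*

**Theorem 4.2:** For every finite multiset $P\subset\mathbb R$ and every order of merges, Algorithm 2 with the dyadic system produces an $\varepsilon$-coreset of $P$. Every message consists of $O(k/\varepsilon)$ weighted points and an offset.

*Proof:* Let $\Psi(x)=\sum_J\omega(J)t_J(x)$, summed over all dyadic intervals. For $x\in J$ we have $\omega(J)\le\sqrt{f(x)/|J|}$, and $\omega(J)=0$ if $|J|\ge f(x)$. Hence
$$\Psi(x)\le\tfrac12\sum_{2^j<f(x)}\sqrt{2^jf(x)}\le2f(x).$$
Each $t_J$ is nonnegative, 1-Lipschitz and zero outside $J$. So for $R=|x-a|$,
$$\Psi(a)-\Psi(x)\le\sum_{j\in\mathbb Z}\sqrt{f(a)/2^j}\,\min\{2^j,R\}=O\big(\sqrt{f(a)R}\big). \tag{4}$$
Thus $\Psi$ is admissible.

By Lemma 4.1, draining decreases $S(\Psi)$ at a rate of at least $G$. The function $\Psi$ depends only on $C$, so $S(\Psi)$ is additive under unions. Lemma 4.3(3) and (2) give, for the final summary,
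$$\textstyle0\le S(\Psi)\le2\Phi-\int G+O\big(B+\frac1b\int G\big).$$
For large $K$ this yields $\int G=O(\Phi+B)$. Lemma 4.3(1) then gives $M\tau\le\int n=O(\Phi+B)$.

Let $E=|S(f)+B-\Phi|$. By Lemma 4.1 and Lemma 4.3(2),
$$\textstyle E=O\big(k\tau+\frac1b\int G\big)=O(\varepsilon/K)\,(\Phi+B).$$
Finally, $B\le S(f)+B\le\Phi+E$. So $E=O(\varepsilon/K)(2\Phi+E)$, and $E\le\varepsilon\Phi$ for large $K$. ∎

### C. Volume-oblivious Algorithm in Fixed Dimension

For $d\ge2$, every twig can cause error. The parameters of the cubic system are chosen so that the total movement due to draining is small.

**Theorem 4.3:** Fix $d$. For every finite multiset $P\subset\mathbb R^d$ and every order of merges, Algorithm 2 with the cubic system produces an $\varepsilon$-coreset of $P$. Every message consists of $O(k/\varepsilon^{d+1})$ weighted points and an offset.

*Proof:* Let $t_j(x)\le25^j/2$ be the maximum-norm distance from $x$ to $25^j\mathbb Z^d$. Define
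$$\alpha_j(u)=\big(\sqrt{u/25^j}-1\big)_+,\qquad\psi(x,u)=\sum_{j\in\mathbb Z}\alpha_j(u)t_j(x),\qquad\Psi(x)=\psi(x,\eta f(x)).$$
The derivatives in $u$ of the terms of $\psi$ sum to at most $\frac14\sum_{25^j<u}\sqrt{25^j/u}<1$. So $\psi$ is 1-Lipschitz in $u$, and $0\le\Psi\le\eta f$. For $R=|x-a|$, summing as in (4) gives
$$\Psi(a)-\Psi(x)\le\eta R+\sum_j\sqrt{f(a)/25^j}\,\min\{25^j,R\}=\eta R+O\big(\sqrt{f(a)R}\big).$$
Hence $\Psi$ is admissible.

Consider a twig $I$ of side $25^j$ and center $z$. Put $x=x_I$, $t=t_I(x)=t_j(x)$ and $u=\eta f(x)$, so that $\alpha_j(u)\ge\omega(I)$. For $i\le j$ we have $t_i(z)=0$. For $i>j$ we have $t_i(z)\le t_i(x)+t$ and $\alpha_i(u)\le5^{j-i}\alpha_j(u)$. Therefore $\psi(z,u)\le\psi(x,u)-\frac34\omega(I)t$. Since $|f(z)-f(x)|\le\sqrt d\,t$,
$$\Psi(z)\le\Psi(x)-\tfrac34\omega(I)t+\eta\sqrt d\,t .$$

There are at most $n$ twigs. Combining this with Lemma 4.3(3), (2) and $b\ge K\beta$ gives
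$$\textstyle0\le S(\Psi)\le\eta\Phi-\frac34\int G+\eta\sqrt d\int n+O\big(\eta B+\frac1K\int G\big).$$
Lemma 4.3(1) and (2) give $\int n=O(\int G+\eta B)$. As $\eta\le1/K$, for large $K$ we conclude that
$$\textstyle\int G+\int n=O(\eta)(\Phi+B).$$

Draining changes $S(f)$ at a rate of at most $\sqrt d\,n$. Also $\beta k\le M<n$ at every step. By Lemma 4.3(2), the error $E=|S(f)+B-\Phi|$ satisfies
$$\textstyle E=O\big(\int n+\int G\big)=O(\varepsilon/K)(\Phi+B).$$
As in Theorem 4.2, $B\le\Phi+E$ now gives $E\le\varepsilon\Phi$. The summary has at most $3M=O(k/\varepsilon^{d+1})$ points. ∎

## V. LOWER BOUNDS AND ANALYSIS

### A. Hard Data

Let $k\ge5$ and $g=\lfloor k/5\rfloor$. For positive integers $r$ and $s$, put $\theta=2^r$ and $\kappa=8s^2r$. There are $g$ blocks, with origins $o_i=4s\theta i$. Block $i$ contains the *slots*
$$p=o_i+4(s+t)2^j,\qquad0\le j<r,\quad0\le t<s .$$
Such a slot has radius $\rho_p=2^j$ and multiplicity $w_p=\theta/\rho_p$.

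The intervals $[p-\rho_p,p+\rho_p]$ are pairwise disjoint and lie strictly between consecutive multiples of $4s\theta$. There are $gsr$ slots, of total multiplicity less than $2gs\theta$. Serving one slot from its origin costs less than $8s\theta$, so serving a block costs less than $\kappa\theta$.

### B. Number of Points

**Theorem 5.1:** Let $k\ge5$, $\varepsilon\le1/100$ and $N\ge10k$. There is a multiset of at most $N$ real values for which every $\varepsilon$-coreset, with any offset, has $\Omega(\min\{N,k/\varepsilon,k\sqrt{L/\varepsilon}\})$ points.

*Proof:* First let $N\ge k/\sqrt\varepsilon$. Take
$$r=\lfloor\min\{L,1/(100\varepsilon)\}\rfloor\ge1,\qquad s=\lfloor1/(5\sqrt{\varepsilon r})\rfloor\ge2 .$$
Then $2\varepsilon\kappa<1$. Let $P$ contain every slot with its multiplicity. Its size is less than $\frac{2k}{25\sqrt\varepsilon}(2+N\sqrt\varepsilon/k)\le N$.

Suppose a coreset $(S,B)$ has at most $gsr-g$ points. Then there is a set $U$ of $g$ slots whose intervals contain no point of $S$. Let $C_1$ consist of the origins and the points $p\pm\rho_p$ for $p\in U$, and let $C_2=C_1\cup U$. Both sets have at most $k$ centers.

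We have $\mathrm{Cost}(S,C_1)=\mathrm{Cost}(S,C_2)$. The two costs for $P$ differ by $g\theta$, and each is at most $g\kappa\theta$. Hence $g\theta\le2\varepsilon g\kappa\theta$, a contradiction. So $|S|\ge gsr/2=\Omega(k\sqrt{r/\varepsilon})$, as required.

If $N<k/\sqrt\varepsilon$, apply the first case with $\varepsilon'=(k/N)^2\in(\varepsilon,1/100]$. It gives $\Omega(k/\sqrt{\varepsilon'})=\Omega(N)$. ∎

This lower bound is matched by the best of three methods: sending the raw data, Theorem 4.1 when $L\le1/\varepsilon$, and Theorem 4.2 otherwise. In the stated range, the optimal size of a coreset message on the line is therefore
$$\Theta\big(\min\{N,\ k/\varepsilon,\ k\sqrt{L/\varepsilon}\}\big).$$

### C. Arbitrary Messages

A protocol need not send coresets. The following bound uses the standard information argument for the one-way index problem; see [18].

**Theorem 5.2:** Let $k\ge5$, $\varepsilon\le10^{-3}$ and $N\ge(k/\varepsilon)^4$. Suppose a leaf sends one message to the root, and for every input of at most $N$ real values the root outputs a $(1+\varepsilon)$-approximate k-median of their combined data with probability at least $2/3$. Then the message needs $\Omega(\min\{k/\varepsilon,k\sqrt{(\log N)/\varepsilon}\})$ bits in the worst case, even with shared randomness.

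*Proof:* Take
$$r=\lfloor\min\{\tfrac12\log_2N,\ 1/(640\varepsilon)\}\rfloor\ge1,\qquad s=\lfloor(640\varepsilon r)^{-1/2}\rfloor\ge1 .$$
Then $\varepsilon\kappa\le1/80$. The leaf receives independent uniform bits $z_p$, one per slot. It holds $w_p$ copies of $p$ when $z_p=1$.

The root chooses an independent uniform slot $p_i$ in each block and holds the following data.

- It has $\kappa w_{p_i}$ copies of each $p_i$.
- It has $k-g$ *pins*, each of multiplicity $W=17g\kappa\theta$. They are the origins, the points $p_i\pm\rho_{p_i}$, and $k-4g$ consecutive even integers beyond the last block.
- It has $g$ *decoys*, each of multiplicity $(\kappa+\frac12)\theta$. They lie one unit to the right of the first $g$ of those even integers.

The data outside the pins have total multiplicity at most $W$. So there are at most $kW\le(k^2/\varepsilon)\sqrt N\le N$ values in all.

The pins divide the line into gaps. With centers at the pins only, the gap around $p_i$ costs $(\kappa+z_{p_i})\theta$. A gap with a decoy costs $(\kappa+\frac12)\theta$, and every other gap costs at most $\kappa\theta$. The total cost, and hence the optimum, is at most $4g\kappa\theta$.

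A successful output costs less than $W/2$, so each pin has a center at distance less than $1/2$. The pins are distinct integers, so their nearest centers are distinct. The root moves these centers onto the pins. This does not increase the cost, because each pin weighs at least as much as all the data outside the pins.

At most $g$ centers remain, and each can lower the cost only in its own gap. The root guesses $\hat z_i=1$ if one of them lies in the gap around $p_i$, and $\hat z_i=0$ otherwise. Relative to the pins alone, these centers save at most
$$g(\kappa+\tfrac12)\theta+\theta\sum_{i:\hat z_i=1}(z_{p_i}-\tfrac12).$$
Choosing $p_i$ when $z_{p_i}=1$, and the $i$th decoy otherwise, saves $g(\kappa+\frac12)\theta+\frac\theta2\sum_iz_{p_i}$. The difference is $\theta/2$ times the number of wrong guesses, and it is at most $4\varepsilon g\kappa\theta$. So a successful output gives at most $g/10$ wrong guesses.

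The expected fraction of wrong guesses is thus at most $\frac13+\frac23\cdot\frac1{10}=0.4$. The message does not depend on the root's choices. By setting $p_i=p$, the root can therefore guess any bit $z_p$ from the message, with error probability at most $0.4$ on average over $p$. By Fano's inequality, subadditivity of entropy and concavity of the binary entropy $H_2$, the message carries at least $(1-H_2(0.4))\,gsr=\Omega(k\sqrt{r/\varepsilon})$ bits. ∎

## VI. CONCLUSIONS

We gave deterministic k-median coresets that can be merged along any routing tree with no growth in size or error. On the line, for $k\ge5$, $\varepsilon\le1/100$ and a known volume bound $N\ge10k$, their size is within a constant factor of the worst-case offline optimum. Without a volume bound, $O(k/\varepsilon)$ points and an offset suffice on the line, and $O(k/\varepsilon^{d+1})$ points and an offset suffice in fixed dimension $d$.

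Three questions remain. We have no matching lower bound for $d\ge2$. We do not know whether the bound of Theorem 4.1 can be reached with no prior bound on $N$. Finally, our upper bounds count exact weighted points, so the precise bit complexity of the problem is open.

## REFERENCES

[1] Q. Zhang, J. Liu, and W. Wang. Approximate clustering on distributed data streams. In *ICDE*, 2008.

[2] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *STOC*, 2004.

[3] S. Har-Peled and A. Kushal. Smaller coresets for k-median and k-means clustering. In *SoCG*, 2005.

[4] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

[5] M. F. Balcan, S. Ehrlich, and Y. Liang. Distributed k-means and k-median clustering on general topologies. In *NIPS*, 2013.

[6] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

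[7] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *PODS*, 2012.

[8] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

[9] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. In *SenSys*, 2004.

[10] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

[11] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean k-median and k-means with o(log n) space. In *FOCS*, 2023.

[12] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

[13] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

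[14] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. In *SODA*, 2013.

[15] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

[16] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[17] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[18] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.
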